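# Contact Points of the Maximum Volume Inscribed Ellipsoid: A Cubic Sample Threshold for Simplex-Structured Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum volume inscribed ellipsoid (MVIE) approach to simplex-structured matrix factorization computes $N$ basis vectors from the points at which an ellipsoid touches the data convex hull. It requires exactly $N$ contact points. The known guarantee for this rests on a purity condition that fails almost surely when the mixing coefficients have a density. We determine how often there are nevertheless exactly $N$ contact points. For $L$ uniform samples from a simplex, we show that the probability lies between $1-CN^3/L$ and $1/(1+cN^3/L)$ for all $N\ge3$ and $L\ge CN^{2.9}$, where $c,C>0$ are absolute constants. Above the threshold $N^3$, the contact points give the minimum volume enclosing simplex exactly. The proof uses a deterministic gap theorem: surplus contact points add a dimension-free amount of curvature to the log-volume of the MVIE under projective perturbations.

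**Index Terms:** maximum volume inscribed ellipsoid, contact points, random polytope, structured matrix factorization, phase transition

## 1 Introduction

Suppose that we observe $L$ points of an unknown simplex and wish to estimate its $N$ vertices. This is simplex-structured matrix factorization (SSMF), which arises in hyperspectral unmixing and topic modeling. The classical approach seeks the minimum volume enclosing simplex (MVES) of the data, a problem that is NP-hard in general [7].

Lin, Wu, Ma, Chi and Wang [1] proposed to inscribe an ellipsoid instead. Once the facets of the data convex hull are known, the MVIE is found by convex optimization. If it touches the hull at exactly $N$ points $q_1,\dots,q_N$, the vertices are estimated by
$$\hat a_i=\sum_{j=1}^Nq_j-(N-1)q_i.\tag{1}$$
They proved exact recovery under a purity condition. They also observed that inexact computation or noise can produce more than $N$ contact points, which they merged by clustering.

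The purity condition requires data lying exactly on the facets of the true simplex. Under a continuous distribution this never happens. Each true facet is then replaced by many nearly parallel facets of the hull, and the ellipsoid may touch several of them. We therefore ask: *how likely is the MVIE of random data to have exactly $N$ contact points?*

Our main contribution is an answer for uniformly distributed data. The threshold is $L\asymp N^3$, and above it the probability of a surplus contact point has exact order $N^3/L$.

Section 2 gives the model and earlier work. Section 3 states the results, Sections 4 and 5 prove them, and Section 6 concludes. Two technical propositions are proved in the appendices.

We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-one vector, $\mathbf I$ for the identity matrix, and $\Pi=\mathbf I-\mathbf 1\mathbf 1^T/N$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, $\|\cdot\|_{\rm op}$ is the spectral norm, and $\Delta$ is the Laplacian. The letters $c,C$ denote positive absolute constants that may change between occurrences.

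## 2 Data Model and Related Work

### 2.1 Model

Let $\mathcal U=\{s\in\mathbb R^N: s\ge0,\ \mathbf 1^Ts=1\}$ and $L\ge N\ge3$. We observe $X=AS$, where

- (A1) the $L$ columns of $S$ are independent and uniform on $\mathcal U$;
- (A2) $A\in\mathbb R^{M\times N}$ has full column rank.

The MVIE is the largest $(N-1)$-dimensional ellipsoid in the convex hull of the columns of $X$. Its *contact points* are its points on the relative boundary of the hull. There are always at least $N$ of them, and we call the instance *tight* if there are exactly $N$. Let $p(N,L)$ be the probability of tightness. By affine invariance, it does not depend on $A$.

### 2.2 Recovery under Uniform Pixel Purity

The uniform pixel purity level $\gamma(S)$ is the largest $r\le1$ such that the convex hull of the columns of $S$ contains $\{s\in\mathcal U:\|s\|\le r\}$.

**Theorem 1** ([1, 2]). *Suppose $X=\hat A\hat S$, where $\hat A$ has full column rank $N\ge3$, the columns of $\hat S$ lie in $\mathcal U$, and $\gamma(\hat S)>1/\sqrt{N-1}$. Then the columns of $\hat A$ are the vertices of the unique MVES. Moreover, the instance is tight, and (1) returns these columns.*

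The premise is a form of the sufficiently scattered condition [3]. Error bounds for the MVES under perturbations of such data appear in [4]. They do not control the number of contact points.

### 2.3 Random Data and Contact Points

Under (A1), the MVES is the maximum likelihood estimator. Najafi et al. [5] showed that it reaches total variation error $\varepsilon$ with $O(N^2\varepsilon^{-1}\log(N/\varepsilon))$ samples; see [6] for recent work on scalable surrogates.

In convex geometry, Gruber [8] showed that the MVIE of a typical convex body in $\mathbb R^n$, in the Baire sense, has $n(n+3)/2$ contact points rather than the minimum $n+1$. We are not aware of an earlier estimate of $p(N,L)$, even for fixed $N$.

## 3 The Number of Contact Points

We begin with a simple converse to Theorem 1.

**Proposition 1.** *An instance is tight if and only if some factorization $X=\hat A\hat S$ satisfies the premise of Theorem 1.*

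Thus data that fail the purity condition for the true simplex may satisfy it for another one. The main result tells us when this occurs.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $N\ge3$ and $L\ge CN^{2.9}$,*
$$1-C\,\frac{N^3}{L}\ \le\ p(N,L)\ \le\ \frac1{1+cN^3/L}.$$

The upper bound needs some restriction on $L$, since $p(N,N)=1$. The exponent $2.9$ is not optimized. Combining the three statements above gives the following.

**Corollary 1.** *With probability at least $1-CN^3/L$, formula (1) returns the unique MVES exactly. If instead $L/N^3\to0$ and $L/N^{2.9}\to\infty$, then with probability tending to one there are more than $N$ contact points, and no factorization of $X$ satisfies the purity condition.*

In the second regime the MVES is already consistent [5]. Tightness therefore requires about $N$ times as many samples as suffice for estimation, up to logarithmic factors.

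Our main tool detects surplus contact points from the volume of the MVIE. Let
$$\mathcal E_0=\{s:\mathbf 1^Ts=1,\ \|s\|\le1/\sqrt{N-1}\}$$
be the ball inscribed in $\mathcal U$. For an entrywise positive matrix $Z$ with $N$ rows and rank $N$, put $\mathcal S(Z)=\operatorname{cone}Z\cap\{s:\mathbf 1^Ts=1\}$. Write its MVIE as $B\mathcal E_0$ with $\mathbf 1^TB=\mathbf 1^T$, and define
$$b=B\mathbf 1,\qquad F=-\log|\det B|\ge0.$$
We call $Z$ tight if this MVIE has exactly $N$ contact points. Replacing $Z$ by $\operatorname{Diag}(e^\theta)Z$, which transforms $\mathcal S(Z)$ projectively, makes these quantities functions of $\theta\in\mathbb R^N$.

**Theorem 3.** *The function $F$ has the bounded Lipschitz gradient $\nabla F=b-\mathbf 1$. For almost every $\theta$,*
$$\nabla^2F=\operatorname{Diag}(b)-BB^T+BHB^T,\qquad 0\preceq H\preceq\mathbf I,$$
*where $H=0$ if the instance is tight and $\operatorname{tr}H\ge1/200$ otherwise.*

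The constant $1/200$ holds in every dimension, however close together the contact points are.

## 4 Proof of Theorem 3

The idea is to reweight the contact points. Every reweighting bounds the perturbed volume, and surplus contact points provide strictly better reweightings. Projective perturbations and the Laplace transform of a cone were used in a similar way by Klartag [10] for the Mahler volume.

### 4.1 John's Theorem in Homogeneous Form

Minimizing a linear function over $\mathcal E_0$ shows that
$$y^Ts\ge0\ \text{ for all }s\in\mathcal E_0\quad\Longleftrightarrow\quad\|y\|\le\mathbf 1^Ty.\tag{2}$$
In particular, row $j$ of $B$ has norm at most $b_j$. Since $\mathbf 1^Tb=N$, we have $\|B\|\le\|b\|\le N$.

A *contact normal* is a vector $u$ with $\|u\|=\mathbf 1^Tu=1$ and $u^TB^{-1}Z\ge0$. Contact normals correspond bijectively to the contact points $B(\mathbf 1-u)/(N-1)$, and to the facets that touch the ellipsoid.

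**Fact 1** (John's theorem [9]). *An inscribed ellipsoid $B\mathcal E_0$ is the MVIE if and only if there are distinct contact normals $u_1,\dots,u_r$ and weights $w_k>0$ such that*
$$\sum_{k=1}^r w_ku_ku_k^T=\mathbf I.\tag{3}$$
*One may take $r\le N^2$.*

This is the usual statement for outer unit normals $\tilde u\perp\mathbf 1$, after substituting $u=\mathbf 1/N-\sqrt{1-1/N}\,\tilde u$. We call (3) a *John decomposition*. It implies $r\ge N$, $\sum w_k=N$ and $\sum w_ku_k=\mathbf 1$. If $r=N$, the $u_k$ are orthonormal, and replacing $B$ by $B[u_1,\dots,u_N]$ lets us assume $u_k=e_k$.

*Proof of Proposition 1.* In a tight instance we may take $u_k=e_k$. Then $B^{-1}\mathcal S(Z)$ is the intersection of $\mathcal U$ with finitely many halfspaces, each containing a neighborhood of $\mathcal E_0$. Its purity level thus exceeds $1/\sqrt{N-1}$. The converse is Theorem 1. ∎

### 4.2 The First Two Derivatives

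For a positive vector $\lambda$, let
$$V(\lambda)=\min\{-\log|\det G|:\ \lambda^TG=\mathbf 1^T,\ G\mathcal E_0\subseteq\operatorname{cone}Z\}.$$
Then $F(\theta)=V(e^\theta)-\mathbf 1^T\theta$. Any $\theta$ can be absorbed into $Z$, so it suffices to expand at $\theta=0$. For small $f$, set
$$v(f)=V(\mathbf 1+B^{-T}f)-V(\mathbf 1).$$
This is the minimum of $-\log|\det G|$ subject to $(\mathbf 1+f)^TG=\mathbf 1^T$ and $BG\mathcal E_0\subseteq\operatorname{cone}Z$.

*Step 1: $V$ is concave.* If $\lambda^TG=\mathbf 1^T$ and $\mathcal C=\operatorname{cone}(G\mathcal E_0)$, then $\int_{\mathcal C}e^{-\lambda^Tz}dz$ is a fixed multiple of $|\det G|$. Up to an additive constant, $V$ is therefore the minimum of $-\log\int_{\mathcal C}e^{-\lambda^Tz}dz$ over ellipsoidal cones $\mathcal C\subseteq\operatorname{cone}Z$. Each of these functions is concave by Hölder's inequality.

*Step 2: a lower bound.* Fix a John decomposition. Call $(f,Q)$ *admissible* if $f=\sum\beta_ku_k$ and $Q=\sum\beta_ku_ku_k^T$ for some real $\beta_k$. Note that $\operatorname{tr}Q=\mathbf 1^Tf$. We claim that
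$$v(f)\ge\log\det(\mathbf I+Q)\quad\text{whenever all }w_k+\beta_k>0.\tag{4}$$

Let $G$ be feasible for $v(f)$. Put $p_k=(w_k+\beta_k)G^Tu_k$ and $P=(\mathbf I+Q)G=\sum u_kp_k^T$. By (2), $\|p_k\|\le\mathbf 1^Tp_k$. Also $\mathbf 1^TP=\sum p_k^T=\mathbf 1^T$, so $\det P$ equals the determinant of $\Pi P\Pi$ on $\mathbf 1^\perp$. The singular values of the latter sum to at most
$$\sum_k\|\Pi u_k\|\,\|\Pi p_k\|\le(1-1/N)\sum_k\mathbf 1^Tp_k=N-1.$$
The AM–GM inequality gives $|\det P|\le1$, proving (4).

*Step 3: regularity.* For any $f$, the choice $\beta_k=w_ku_k^Tf$ gives an admissible pair $(f,Q_f)$. With $\rho_{kl}=u_k^Tu_l$, equation (3) yields
$$\|Q_f\|^2=\sum_{k,l}w_kw_l(u_k^Tf)(u_l^Tf)\rho_{kl}^2\le\sum_{k,l}w_kw_l(u_k^Tf)^2\rho_{kl}^2=\|f\|^2.$$
Hence, for $\|\lambda-\mathbf 1\|\le1/(2N)$,
$$V(\lambda)\ge V(\mathbf 1)+b^T(\lambda-\mathbf 1)-N^2\|\lambda-\mathbf 1\|^2.$$
A concave function touched from below at every point by locally uniform paraboloids has a locally Lipschitz gradient. Here $\nabla V(\mathbf 1)=b$.

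At a point of twice differentiability, put $H=\mathbf I+\nabla^2v(0)$. Expanding (4) gives
$$\|f\|^2-f^THf\le\|Q\|^2\quad\text{for every admissible }(f,Q).\tag{5}$$
Taking $Q=Q_f$ shows $H\succeq0$, and concavity shows $H\preceq\mathbf I$. The chain rule gives the stated derivatives of $F$. They are uniformly bounded because $\|B\|\le\|b\|\le N$.

### 4.3 The Curvature Gap

*Step 1: tight instances.* Take $u_k=e_k$. The other facets are at positive distance from the ellipsoid, so $G=\operatorname{Diag}(\mathbf 1+f)^{-1}$ is feasible for small $f$. Together with (4), this gives $v(f)=\sum_j\log(1+f_j)$ near $0$. Thus $H=0$.

*Step 2: a null set.* Suppose that, at $\lambda=e^\theta$, there is a John decomposition with $N$ terms and also a further contact point. Let the rows of $Y$ be normals of the $N$ corresponding facets of $\operatorname{cone}Z$. The further facet has normal $Y^Tx$, where $x$ has at least two nonzero entries.

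The optimal matrix for $V(\lambda)$ can be taken as $Y^{-1}\operatorname{Diag}(\nu)^{-1}$, with $\nu=Y^{-T}\lambda$. Equality in (2) for the further facet reads
$$\sum_{i\ne j}\frac{x_ix_j}{\nu_i\nu_j}=0.$$
This nontrivial equation defines a null set, and there are finitely many choices of facets. Hence, for almost every non-tight $\theta$, every John decomposition has $r>N$.

*Step 3: more than $N$ terms.* Let $r>N$ and $\eta=1/200$, and suppose that $\operatorname{tr}H<\eta$. Applying (5) to $f=u_k\pm u_l$ and $Q=u_ku_k^T\pm u_lu_l^T$ gives
$$(1-\eta)(1\pm\rho_{kl})\le1\pm\rho_{kl}^2.$$
Consequently, every pair satisfies $|\rho_{kl}|\le4\eta$ or $\rho_{kl}\ge1-4\eta$.

First suppose that two distinct normals are close, say $\rho_{12}\ge1-4\eta$. Take
$$f=\frac{u_1-u_2}{\|u_1-u_2\|},\qquad Q=\frac{u_1u_1^T-u_2u_2^T}{\|u_1-u_2\|}.$$
Then $\|Q\|^2\le2$ and
$$\langle Q,Q_f\rangle=\sum_kw_k(u_k^Tf)^2(\rho_{1k}+\rho_{2k}).$$
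In the sum involving $\rho_{1k}$, the indices with $|\rho_{1k}|\le4\eta$ contribute at most $4\eta$. The remaining indices have total weight at most $2$ by (3), and they satisfy
$$|u_k^Tf|\le\|u_k-u_1\|+|u_1^Tf|\le3\sqrt{2\eta}.$$
The same bounds apply to $\rho_{2k}$, so $\langle Q,Q_f\rangle\le80\eta$. The pair $(f,\frac23Q_f+\frac13Q)$ is admissible, and (5) gives
$$1-\eta\le\tfrac49+\tfrac29+\tfrac49\cdot80\eta,$$
which is false.

Therefore $|\rho_{kl}|\le4\eta$ whenever $k\ne l$. Take $f=u_l$ and $Q=\frac12(Q_f+u_lu_l^T)$. Since $\sum_kw_k\rho_{kl}^2=1$, we have $w_l\le1$ and
$$u_l^THu_l\ge\tfrac12\Big(1-\sum_kw_k\rho_{kl}^3\Big)\ge\tfrac12(1-4\eta)(1-w_l)\ge\tfrac13(1-w_l).$$
Thus $w_l\ge1-3\eta\ge1/2$, and
$$\operatorname{tr}H=\sum_lw_lu_l^THu_l\ge\tfrac16\sum_l(1-w_l)=\tfrac16(r-N)\ge\tfrac16.$$
This contradiction proves Theorem 3. ∎

### 4.4 Consequences

Put $h=\operatorname{tr}(BHB^T)$ and $\omega=\|b-\mathbf 1\|+\|BB^T-\mathbf I\|$. Then $\nabla^2F\succeq-\omega\mathbf I$ almost everywhere.

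**Corollary 2.** *On the set $\{F\le1\}$ we have $\omega^2\le CF$ and, almost everywhere,*
$$\Delta F-2F\le h\le\Delta F+CF,\qquad\|\nabla^2F\|^2\le C(F+h),$$
*with $h=0$ for tight instances and $h\ge c$ otherwise.*

*Proof.* Let $\phi(x)=x-1-\log x$. Hadamard's inequality gives $\sum\phi(b_j)\le F$. The singular values $\sigma_j$ of $B$ satisfy
$$0\le\sum_j\phi(\sigma_j^2)=\|B\|^2-N+2F\le\|b-\mathbf 1\|^2+2F.$$
Hence $\omega^2\le CF$ and $c\le\sigma_j\le C$. The remaining claims follow from Theorem 3 and $\Delta F=N-\|B\|^2+h$. ∎

## 5 Proof of Theorem 2

By Corollary 2, we need the mean and the fluctuations of $\Delta F$. We obtain both by integration by parts, after approximating $F$ by the values of $N$ linear programs. This parallels the use of first- and second-order Stein identities to study the size of a Lasso active set [11].

Let $Z=[z_1,\dots,z_L]$ have independent standard exponential entries $z_{j\ell}$. Its normalized columns satisfy (A1). Set
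$$\mu=\frac{N^3}L,\qquad\epsilon=\frac{C_0N\log L}L,\qquad K=C_1N\log^2L,\qquad\tau=\frac KL,$$
and assume $L\ge C_2N^{2.9}$. The constants $C_0,C_1,C_2$ are chosen sufficiently large, in that order.

We write $\Lambda$ for any factor of the form $C\log^CL$, and $\delta$ for any quantity of the form $\Lambda\mu(1+\mu)/\sqrt N$. Increasing $C_2$ makes $(1+\mu)\delta$, $N\tau$ and $\epsilon/\tau$ arbitrarily small, uniformly in $N$ and $L$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(L^{-100})$. All variables whose expectations we take have $L^2$ norm $O(L^{20})$. Exceptional events therefore contribute $O(L^{-30})$ to expectations, and we omit these terms.

### 5.1 Discarding the Interior Points

We keep only the columns near a facet, in a way that preserves the randomness of the row scales. The device is adapted from the total-time-on-test statistic [14].

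Draw thresholds $\tau_1,\dots,\tau_N$ independently of each other and of $Z$, with $L\tau_j\sim\operatorname{Gamma}(K)$. Define
$$J_j=\{\ell:z_{j\ell}\le\tau_j\},\qquad J=\bigcup_jJ_j,\qquad n=|J|+K,$$
$$T_j=\sum_{\ell\in J}z_{j\ell}+(2L-|J|)\tau_j.$$
W.o.p., all $\tau_j$ lie in $[\tau/2,2\tau]$, $|J|\ge N$, and $n\le\Lambda N^2$.

Given the sets $J_j$, the vectors $(\tau_j,(z_{j\ell})_{\ell\in J})$ are independent. Each has density proportional to $\tau_j^{K-1}e^{-T_j}$ on a cone. Thus, given also the directions of these vectors, the $T_j$ are independent $\operatorname{Gamma}(n)$ variables.

Under this conditioning, the submatrix $Z_J$ is $\operatorname{Diag}(e^\theta)$ times a fixed matrix, where $\theta_j=\log T_j$. From now on, $F$ refers to $Z_J$ and derivatives are taken in this $\theta$. If $|J|<N$, we set $F=h=\omega=0$.

Put $\xi=T-n\mathbf 1$ and $\chi=\sum_j(\xi_j^2-T_j)$. For Lipschitz $f$, integration by parts gives
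$$\mathbb E\,\partial_jf=\mathbb E\,\xi_jf,\qquad\mathbb E\,\xi^T\nabla f=\mathbb E\,\chi f.\tag{6}$$
Gamma tail bounds, followed by Hoeffding's inequality for the truncated summands of $\chi$, show that w.o.p.
$$\max_j\xi_j^2\le Cn\log L,\qquad|\chi|\le Cn\sqrt N\log^2L.\tag{7}$$

### 5.2 Reduction to Linear Programs

For each $i$, consider
$$\alpha_i=\max\{\mathbf 1^Td:\ e_i^Td=0,\ \|d\|\le1,\ d^Tz_\ell\le z_{i\ell}\text{ for all }\ell\in J_i\}.\tag{8}$$
This program pushes facet $i$ inward until it meets the data. The norm constraint serves only to keep it bounded. The maximizer $d_i$ is almost surely unique, since otherwise the objective would lie in the span of at most $N-2$ constraint normals in $e_i^\perp$. Define
$$g_i=\alpha_ie_i-d_i,\qquad g=\sum_ig_i,\qquad F_0=\sum_i\alpha_i,$$
$$\bar F=\min(F,1),\qquad R=\bar F-F_0.$$

When $\theta$ changes to $\theta+t$, multiplying entry $j$ of $d$ by $e^{t_i-t_j}$ preserves the linear constraints. A further factor $e^{-2\|t\|_\infty}$ restores the norm constraint. Thus $\alpha_i$ is $C\sqrt N$-Lipschitz, and $\nabla\alpha_i=g_i$ almost everywhere on $\{\|d_i\|<1\}$.

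**Proposition 2.** *The following hold w.o.p., also conditionally on any thresholds in $[\tau/2,2\tau]$.*

*(a) For every $i$, $\alpha_i+\|d_i\|\le C\epsilon$, and $d_i$ also solves (8) with all $L$ columns imposed.*

*(b) $F\le CN\epsilon$ and $|R|\le C(N\epsilon^2+\|g\|^2)$.*

*(c) $Z$ is tight if and only if $Z_J$ is tight.*

**Proposition 3.** *Let $W_0=\xi^Tg$ and $m=\mathbb EW_0$. Then*
$$c\mu\le m-2\mathbb EF_0\le m\le C\mu,\qquad\mathbb E\|g\|^2\le\frac{\Lambda\mu(1+\mu)}L,\qquad\operatorname{Var}W_0\le\mu.$$

The proofs are in Appendices A and B. Together, the propositions give
$$\mathbb E|R|\le\frac{\Lambda\mu(1+\mu)}L,\qquad|R|\le\frac{\Lambda N\mu}L\ \text{ w.o.p.},\qquad\mathbb E\bar F\le C\mu.\tag{9}$$

### 5.3 The Lower Bound on $p(N,L)$

Let $W=\xi^T\nabla F$. W.o.p. we have $\nabla F=g+\nabla R$, so (6), (7) and (9) yield
$$\mathbb E\Delta F=\mathbb EW=m+\mathbb E\chi R=m+O(\delta\mu).\tag{10}$$
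Corollary 2 now gives $\mathbb Eh\le C\mu$. Since $h\ge c$ for non-tight instances with $F\le1$, Markov's inequality and Proposition 2 give $1-p(N,L)\le C\mu$.

### 5.4 The Upper Bound on $p(N,L)$

We must rule out that the mean in (10) comes from rare instances with very large $h$.

*Step 1: $\Delta F$ is close to $W$.* Put $\mathcal LF=\Delta F-W$. The integrated Bochner identity [15] for the density of $\theta$ states that
$$\mathbb E(\mathcal LF)^2=\mathbb E\|\nabla^2F\|^2+\mathbb E\sum_jT_j(\partial_jF)^2.$$
It applies to $F$ by mollification, because the first two derivatives are bounded. By Corollary 2, the right side is at most $C\mu+\Lambda N^2\,\mathbb E\|\nabla F\|^2$.

Integration by parts gives $\mathbb E\|\nabla F\|^2=\mathbb E\,g^T\nabla F-\mathbb E\,R\,\mathcal LF$. Hence
$$\mathbb E\|\nabla F\|^2\le\mathbb E\|g\|^2+2\|R\|_{L^2}\|\mathcal LF\|_{L^2}.$$
By Proposition 3 and (9), both $\Lambda N^2\mathbb E\|g\|^2$ and $\Lambda N^2\|R\|_{L^2}$ are at most $\delta\mu$. Thus $\|\mathcal LF\|_{L^2}^2\le C\mu+\delta\mu\|\mathcal LF\|_{L^2}$, and so
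$$\mathbb E(\mathcal LF)^2\le C\mu.\tag{11}$$

*Step 2: $W$ is close to $m$.* Put $s=N^{-1/2}\log^{-2}L$ and $\theta_t=\theta+t\xi/n$ for $|t|\le s$. On the set (7), the map $\theta\mapsto\theta_t$ is injective. The logarithm of its Jacobian times the ratio of the densities at $\theta_t$ and $\theta$ is
$$\sum_j\Big[t\xi_j-T_j(e^{t\xi_j/n}-1)+\log(1+tT_j/n)\Big]=-\frac{t\chi}n+O(t^2N\log L)=O(1).$$
Consequently, for every nonnegative $f$,
$$\mathbb E\big[f(\theta_t);\ (7)\text{ holds}\big]\le C\,\mathbb Ef(\theta).\tag{12}$$
For the rest of this step, we work on the event that (7) holds and $n\le\Lambda N^2$.

The function $\psi(t)=nF(\theta_t)$ satisfies $\psi'(0)=W$ and $\psi''(t)\ge-CN(\log L)\,\omega(\theta_t)$. Therefore
$$\frac{\psi(0)-\psi(-s)}s-E_0\le W\le\frac{\psi(s)-\psi(0)}s+E_0,$$
where $E_0=CN\log L\int_{-s}^s\omega(\theta_t)\,dt$. Since $\mathbb E\omega^2\le CN\epsilon$, inequality (12) gives $\mathbb EE_0^2\le C\mu$.

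W.o.p., $F=F_0+R$ at $t=0,\pm s$. Also $\|\xi(\theta_t)-\xi\|\le Cs\|\xi\|\le\Lambda N$. Hence, for each $t$, w.o.p.,
$$\Big|\frac d{dt}\,nF_0(\theta_t)-W_0(\theta_t)\Big|\le\Lambda N\|g(\theta_t)\|.$$
Integrating in $t$, we obtain $|W-m|\le E_1+E_2$ up to the omitted terms, where
$$E_1=\frac ns\sum_{t\in\{0,\pm s\}}|R(\theta_t)|,\qquad E_2=E_0+\frac1s\int_{-s}^s\big(|W_0-m|+\Lambda N\|g\|\big)(\theta_t)\,dt.$$
Proposition 3, (9) and (12) imply
$$\mathbb EE_1\le\delta\mu,\qquad\mathbb EE_2^2\le C\mu.\tag{13}$$

*Step 3: conclusion.* Let $\Psi=\Delta F-2\bar F$ and $m'=m-2\mathbb EF_0\ge c\mu$. By (9) and (10), $\mathbb E\Psi=m'+O(\delta\mu)$. By (9), (11) and (13),
$$|\Psi-m'|\le E_1+E_3,\qquad\mathbb EE_3^2\le C\mu,$$
where $E_3=|\mathcal LF|+E_2+2\bar F+2\mathbb EF_0$. Here we used $\bar F\le1$ and $\mathbb EF_0\le1$.

Corollary 2 gives $\Psi\le0$ on tight instances with $F\le1$. Writing $p=p(N,L)$, we get
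$$m'p\le\mathbb E[m'-\Psi;\ \text{tight}]=\mathbb E[\Psi-m';\ \text{not tight}]+O(\delta\mu).$$
Apply the Cauchy–Schwarz inequality to whichever event is less likely. This gives
$$c\mu p\le C\sqrt{\mu p(1-p)}+\delta\mu.$$
If the last term dominates, then $p\le C\delta\le1/(1+\mu)$. Otherwise $c\mu p\le1-p$. In both cases $p\le1/(1+c\mu)$, which proves Theorem 2. ∎

## 6 Conclusion

For uniform data, the MVIE has exactly $N$ contact points with high probability once $L\gg N^3$, although the true factorization almost surely violates the purity condition. The order $N^3$ cannot be improved. This result concerns the exactness of the method and does not reduce the cost of facet enumeration. Three questions remain open.

- Does the number of surplus contact points have a Poisson limit when $N\to\infty$ and $N^3/L$ converges?
- How far below $N^{2.9}$ does tightness remain unlikely?
- What is the threshold under noise, or under other Dirichlet distributions such as the truncated ones simulated in [1]?

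## Appendix A: Proof of Proposition 2

Fix thresholds in $[\tau/2,2\tau]$, and let $z$ denote a fresh exponential vector. The constants $C$ in this appendix do not depend on $C_1$.

*Step 1: valid inequalities near a facet.* The variable $d^T(z-\mathbf 1)$ has mean zero, variance $\|d\|^2$ and fourth moment at most $9\|d\|^4$. The Hölder and Paley–Zygmund inequalities give an absolute $c_0\in(0,1)$ such that
$$\Pr(d^Tz\ge\mathbf 1^Td+c_0\|d\|)\ge c_0.\tag{14}$$

For each $j$, the sets $\{z:y^Tz<0,\ e_j^Tz\le\tau_j\}$, $y\in\mathbb R^N$, form a class of VC dimension at most $N$. By the $\epsilon$-net theorem [16], the probability that the sample misses some member of measure at least $\epsilon$ is at most $2(2eL/N)^N2^{-\epsilon L/2}$. W.o.p., no such set is missed for any $j$.

Let $d$ be feasible for (8). Taking $y=e_i-d$ and using (14), we find
$$\tfrac{c_0}2\min\{\tau_i,\ \mathbf 1^Td+c_0\|d\|\}\le\epsilon.$$
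Since $\epsilon/\tau$ is small, $\mathbf 1^Td+c_0\|d\|\le C\epsilon$. In particular,
$$\|d\|\le C\epsilon\qquad\text{or}\qquad\mathbf 1^Td<-\tfrac{c_0}2\|d\|.\tag{15}$$
As $\alpha_i\ge0$, we also get $\alpha_i+\|d_i\|\le C\epsilon$.

Given $J_i$ and its columns, each other column has $z_{i\ell}>\tau/2$, and its remaining entries are independent standard exponentials. Bernstein's inequality gives $d_i^Tz_\ell\le C\epsilon\log L<\tau/2$ for all these columns, w.o.p. This proves (a).

*Step 2: all other valid inequalities.* There is an absolute $c_1>0$ for which the following holds w.o.p.:

(★) If $y\ne0$, $y^TZ_J\ge0$ and $\mathbf 1^Ty\le(1+c_1)\|y\|$, then $y$ is a positive multiple of some $e_i-d$ with $e_i^Td=0$ and $\|d\|\le c_0/3$.

Such a $y$ has a nonnegative entry, say entry $j$. By monotonicity and Step 1,
$$\Pr(y^Tz<0)\le\Pr(y^Tz<0\mid e_j^Tz\le\tau_j)\le4\epsilon/\tau.$$
It therefore suffices to consider a sequence of unit vectors $y$, of arbitrary dimensions, with $\limsup\mathbf 1^Ty\le1$ and $\Pr(y^Tz<0)\to0$. We show that their largest entry tends to $1$.

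Order the entries by decreasing absolute value, and pass to a subsequence along which they converge to $\bar y_1,\bar y_2,\dots$. By Lindeberg's theorem, $y^T(z-\mathbf 1)$ converges in law to
$$\sum_j\bar y_j(e_j^Tz-1)+\sigma G,\qquad\sigma^2=1-\sum_j\bar y_j^2,$$
where $G$ is an independent standard Gaussian. This limit is at least $-1$ almost surely. That forces $\sigma=0$, all $\bar y_j\ge0$, and $\sum\bar y_j\le1$. Since $\sum\bar y_j^2=1$, we obtain $\bar y_1=1$, proving (★).

*Step 3: an inscribed ellipsoid.* We choose $E=\Pi\operatorname{Diag}(t)\Pi$ with diagonal entries $E_{ii}=2\alpha_i+C'\epsilon^2$. Since
$$E_{ii}=(1-2/N)t_i+\mathbf 1^Tt/N^2$$
and $N\ge3$, this system has a solution with $\|E\|_{\rm op}\le\|t\|_\infty\le C\epsilon$. This constant $C$ is independent of $C'$ once $C'\epsilon\le1$.

We claim that $(\mathbf I-E)^{1/2}\mathcal E_0\subseteq\mathcal S(Z_J)$ for large $C'$. By (2), we must check that $\|(\mathbf I-E)^{1/2}y\|\le\mathbf 1^Ty$ whenever $y^TZ_J\ge0$.

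This is immediate if $\mathbf 1^Ty>(1+c_1)\|y\|$. Otherwise take $y=e_i-d$ as in (★). Then $\mathbf 1^Td\le\alpha_i<1$, and
$$y^T(\mathbf I-E)y-(\mathbf 1^Ty)^2\le2\,\mathbf 1^Td+3\|d\|^2+\|E\|_{\rm op}^2-E_{ii}.$$
In either case of (15), $2\,\mathbf 1^Td+3\|d\|^2\le2\alpha_i+C\epsilon^2$. The claim follows, and hence
$$F\le-\tfrac12\log\det(\mathbf I-E)\le F_0+CN\epsilon^2\le CN\epsilon.$$

*Step 4: an enclosing simplex.* Let $D$ have rows $d_i^T$. Then $\operatorname{tr}D=0$, $\|D\|+\|D\mathbf 1\|\le C\sqrt N\epsilon$, and $g=D\mathbf 1-D^T\mathbf 1$. Put
$$x=(\mathbf I-D^T)^{-1}D^T\mathbf 1,\qquad Y=\operatorname{Diag}(\mathbf 1+x)(\mathbf I-D).$$
We have $\|x\|\le2\|D^T\mathbf 1\|\le CN\epsilon$ and $\mathbf 1^Tx=F_0+(D\mathbf 1)^Tx$. Moreover, $\mathbf 1^TY=\mathbf 1^T$, and $YZ\ge0$ by (a). Thus $\mathcal S(Z_J)\subseteq Y^{-1}\mathcal U$, and the MVIE of this simplex is $Y^{-1}\mathcal E_0$. It follows that
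$$F\ge\log\det Y\ge\mathbf 1^Tx-\|x\|^2-\|D\|^2\ge F_0-C(N\epsilon^2+\|g\|^2).$$
Together with Step 3, this proves (b).

*Step 5: restoring the discarded columns.* Let $y$ be an inner normal of a facet of $\operatorname{cone}Z_J$ that touches the MVIE. Then $\|B^Ty\|=b^Ty$, so $\mathbf 1^Ty\le(1+2\omega)\|y\|$. Since $\omega\le C\sqrt{N\epsilon}$ is small, (★) lets us write $y=e_i-d$.

Using $\|B^Te_i\|\le b_i$ and $|e_i^TBB^Td|\le\omega\|d\|$, we obtain
$$b_i-b^Td=\|B^T(e_i-d)\|\le b_i+2\omega\|d\|+\|d\|^2.$$
Hence $-\mathbf 1^Td\le(3\omega+c_0/3)\|d\|\le c_0\|d\|/2$, and (15) gives $\|d\|\le C\epsilon$.

Given the retained data, each discarded column is $(\tau_1,\dots,\tau_N)^T$ plus an exponential vector. Therefore, w.o.p.,
$$d^Tz_\ell\le C\tau\sqrt N\epsilon+C\epsilon\log L<\tau/2\le z_{i\ell}.$$
Apply this to the at most $N^2$ facets of one John decomposition for $Z_J$. That decomposition remains valid for $Z$, so the two MVIEs coincide.

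Every contact point for $Z$ is then a contact point for $Z_J$, so tightness of $Z_J$ implies tightness of $Z$. If $Z_J$ is not tight, the decomposition almost surely has more than $N$ terms, by Step 2 of Section 4.3. In that case $Z$ is not tight either. This proves (c). ∎

## Appendix B: Proof of Proposition 3

By memorylessness, $\xi_j=\zeta_j+(L\tau_j-K)$, where $\zeta$ is the conditional mean of $Z\mathbf 1-L\mathbf 1$ given the thresholds and the retained data. By Proposition 2(a), we may impose all $L$ columns in (8) whenever convenient. That version of $g$ is independent of the thresholds.

*Step 1: the mean.* We use a leave-one-out argument in the manner of Efron [12]. Since $\mathbf 1^Tg=0$, symmetry gives
$$m=\mathbb E\,g^TZ\mathbf 1=NL\,\mathbb E[\alpha_1t-d_1^Tz_L],\qquad t=z_{1L}.$$
Let $(\alpha',d')$ solve the same program with only the first $L-1$ columns, and put $x=d'^Tz_L$. Then $t$ is independent of $(d',x)$, and $\mathbb E[\alpha't-x]=0$.

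If $t\ge x$, the two solutions agree. Otherwise the last constraint is active, so $d_1^Tz_L=t$. Thus
$$m=NL\,\mathbb E\big[x-t-(\alpha'-\alpha_1)t;\ t<x\big].\tag{16}$$

Let $m_k=\mathbb E[x_+^k\mid d']$ and $\sigma=\alpha'+\|d'\|$. Step 1 of Appendix A, applied to $L-1$ columns, gives $\sigma\le C\epsilon$ w.o.p. We have $m_1\ge c\sigma$ by (14), and $m_k\le C\sigma^k$ for $k\le3$. Also $0\le\alpha_1\le\alpha'\le m_1$. Integrating over $t$ therefore yields
$$m=(1+O(\epsilon))\frac{NL}2\,\mathbb Em_2,\qquad\pi:=\Pr(t<x\mid d')=(1+O(\epsilon))m_1.$$
The variable $x$ is a $\operatorname{Gamma}(N-1)$ variable times an independent factor. Hence
$$\frac N{N-1}\,m_1^2\le m_2\le Cm_1^2.$$

We compute the moments of $\pi$ as in [13]. W.o.p., the norm constraint is inactive and exactly $N-1$ columns are active. Almost surely, additional columns leave the solution unchanged if and only if none of them is active in the enlarged program. Exchangeability gives
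$$\mathbb E\pi=\frac{N-1}L,\qquad\mathbb E(1-\pi)^2=\frac{(L-N+2)(L-N+1)}{L(L+1)}.$$
Thus $\mathbb E\pi^2=N(N-1)/(L(L+1))$. We conclude that
$$(1-O(\epsilon))\frac{N^3}{2L}\le m\le C\mu,\qquad\mathbb EF_0\le(1+O(\epsilon))\frac{N(N-1)}L.$$
For $N\ge3$, it follows that
$$m-2\mathbb EF_0\ge\frac{N(N-2)^2}{2L}-O(\epsilon\mu)\ge c\mu.$$

*Step 2: the size of $g$.* Condition on thresholds in $[\tau/2,2\tau]$. For $P\subseteq\{1,\dots,N\}$, let $J_P=\bigcup_{i\in P}J_i$. Let $\mathcal F_P$ record the sets $J_i$, $i\in P$, and their columns. Note that $g_i$ is determined by $\mathcal F_{\{i\}}$.

For $i\ne j$, the records of a single column in $\mathcal F_{\{i\}}$ and $\mathcal F_{\{j\}}$ are within total variation distance $C\tau^2$ of being independent. The complete records are therefore within
$$CL\tau^2\le\Lambda\mu/N\tag{17}$$
of being independent.

By symmetry, $\mathbb Eg_i=\frac N{N-1}(\mathbb E\alpha_1)\Pi e_i$. Together with $\|g_i\|\le C\epsilon$ and (17), this gives
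$$|\mathbb Eg_i^Tg_j|\le\Lambda\epsilon^2(1+\mu)/N\qquad(i\ne j).\tag{18}$$
Summing over $i,j$ yields $\mathbb E\|g\|^2\le\Lambda N\epsilon^2(1+\mu)\le\Lambda\mu(1+\mu)/L$.

*Step 3: the variance.* Let $\zeta^P=\mathbb E[Z\mathbf 1-L\mathbf 1\mid\mathcal F_P]$. Memorylessness gives $\operatorname{Cov}(Z\mathbf 1\mid\mathcal F_P)=(L-|J_P|)\mathbf I$. Hence, for $P\subseteq P'$,
$$\operatorname{Cov}(\zeta^{P'}\mid\mathcal F_P)=\mathbb E\big[\,|J_{P'}\setminus J_P|\ \big|\ \mathcal F_P\big]\,\mathbf I.\tag{19}$$

Put $W_i=g_i^T\zeta$ and $U_i=g_i^T\zeta^{\{i\}}=\mathbb E[W_i\mid\mathcal F_{\{i\}}]$. Each coordinate of $\zeta^{\{i\}}$ is a sum of independent centered subexponential variables, with total variance at most $2K$. Bernstein's inequality gives $\|\zeta^{\{i\}}\|\le\Lambda N$, and so $|U_i|\le\Lambda\mu/N$, w.o.p. From (19), for $i\ne j$,
$$\mathbb EW_i^2\le\frac{\Lambda\mu^2}{N^2},\qquad\mathbb E\big(g_i^T\zeta^{\{i,j\}}-U_i\big)^2\le\frac{\Lambda\mu^2}{N^3},$$
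$$\mathbb E[W_iW_j\mid\mathcal F_{\{i,j\}}]=(g_i^T\zeta^{\{i,j\}})(g_j^T\zeta^{\{i,j\}})+(L-|J_{\{i,j\}}|)\,q\,g_i^Tg_j,$$
where $q=1-\exp(-\sum_{l\ne i,j}\tau_l)\le2N\tau$.

In the first product, replace the factors by $U_i$ and $U_j$ and use (17). In the last term, use (18) and $\mathbb E|J_{\{i,j\}}|\le4K$. This yields
$$|\operatorname{Cov}(W_i,W_j)|\le\frac{\Lambda\mu^2}{N^2}\Big(\frac1{\sqrt N}+\frac\mu N\Big).$$
The conditional variance of $\zeta^Tg=\sum_iW_i$ is therefore at most $\delta\mu$. Its conditional mean is $m$ for all thresholds in the stated range, so the same bound holds unconditionally.

Finally,
$$\mathbb E(W_0-\zeta^Tg)^2=K\,\mathbb E\|g\|^2\le\delta\mu.$$
Since $\delta$ is small, $\operatorname{Var}W_0\le\mu$. ∎
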